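\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\eps}{\varepsilon}
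\renewcommand{\hat}{\widehat}

\begin{document}

\title[Sharp rate conditions for honest bands]{Sharp Rate Conditions for Honest Confidence Bands with High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neyman orthogonality, approximate sparsity, function-valued parameters, non-smooth scores, local quantile treatment effects, multiplier bootstrap, minimax rates}

\begin{abstract}
Belloni, Chernozhukov, Fern\'andez-Val and Hansen proved a uniform functional central limit theorem, and the validity of a multiplier bootstrap, for a continuum of parameters defined by orthogonal scores. Every nuisance function must have approximation and estimation error $o(n^{-1/4})$. We determine how much of this requirement is needed. The score may be non-smooth and may involve any fixed number of nuisance functions, each with its own unknown complexity and approximation error. We construct an estimator whose remainder is bounded by an explicit quantity $R$. Gaussian approximation and the bootstrap are valid over the continuum once $\sqrt nR\to0$, even if some nuisance functions cannot be estimated consistently. For every regular smooth score, $n^{-1/2}+R$ is the minimax rate over approximately sparse models, and $\sqrt nR\to0$ is necessary. For non-smooth scores $R$ has a different exponent, which is also sharp. With a quantile score, for instance, it suffices that $s\log p=o(n^{2/5})$, with no model for how the conditional density depends on the controls. The original theorem needs $s\log p=o(n^{1/3})$ and an accurate density estimator. The results give bands for local distribution and quantile treatment effects, computable in polynomial time from Lasso fits.
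\end{abstract}

\maketitle

\section{Introduction}

Many program evaluations ask how a treatment moves the whole distribution of an outcome. The answer is a function, and in observational data it depends on regressions on a large set of controls. These nuisance functions can be estimated only with regularization. Some may have good parsimonious approximations and others may have none, and the researcher rarely knows which is which.

Belloni, Chernozhukov, Fern\'andez-Val and Hansen \cite{BCFH}, henceforth BCFH, showed that orthogonal scores give honest confidence bands in this situation. To describe their conditions, attach two numbers to the $j$th nuisance function. The first is its distance $a_j$ from a model. The second is the estimation error $\sigma_j$ of that model; for $s_j$ out of $p$ controls, $\sigma_j^2=s_j\log(p\vee n)/n$. Put $\tau_j=\sigma_j+a_j$, and let $\alpha\in[1,2]$ be the exponent of mean-square continuity of the score. Smooth scores have $\alpha=2$ and quantile scores have $\alpha=1$. The main theorems of BCFH (their Theorems 4.1, 4.2, 5.1 and 5.2) require
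\begin{equation}\label{eq:old}
\max_j\tau_j^2=o(n^{-1/2})\qquad\text{and}\qquad \max_js_j\log(p\vee n)=o\big(n^{\alpha/(2+\alpha)}\big).
\end{equation}
Write $j\sim k$ if errors in components $j$ and $k$ interact in the bias of the score; $j=k$ is allowed. Cross-fitting \cite{DML} replaces \eqref{eq:old} by the product condition $\max_{j\sim k}\tau_j\tau_k=o(n^{-1/2})$. In this paper both are replaced by $R=o(n^{-1/2})$, where
\begin{equation}\label{eq:R}
R=\max_{j\sim k}\,(r_{jk}\wedge r_{kj}),\qquad r_{jk}=\sigma_j\big(\sigma_j^{2/(4-\alpha)}\wedge\tau_k\big)+a_j\tau_k .
\end{equation}
Always $r_{jk}\le\tau_j\tau_k$, and $r_{jk}$ can be $o(n^{-1/2})$ when $\tau_k$ does not tend to zero.

The \emph{first main contribution} is an estimator with remainder $O(R)$, uniformly over a continuum of targets. It uses neither the numbers $(\sigma_j,a_j)$ nor the relation $\sim$. If $\sqrt nR\to0$, it is approximately Gaussian as a process and the multiplier bootstrap is valid, uniformly in the data-generating process. If all nuisance functions can also be learned, however slowly, the limit is the one in BCFH.

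The \emph{second main contribution} is that \eqref{eq:R} cannot be improved. For \emph{every} regular score with $\alpha=2$ and all values of $(s_j,a_j)$, the minimax rate is $n^{-1/2}+R$, and centered Gaussian approximation is impossible unless $\sqrt nR\to0$. For each $\alpha<2$ we show that the exponent in \eqref{eq:R} is sharp. When the weight that orthogonalizes the score is left unmodeled, the sparsity threshold is $n^{2/(6-\alpha)}$. This exceeds the threshold $n^{\alpha/(2+\alpha)}$ in \eqref{eq:old} for every $\alpha<2$.

The estimator does not plug in fitted nuisance functions. It passes through the sample and forecasts the nuisance values of each observation before using its outcome. The forecasts are chosen so that the orthogonality conditions hold \emph{in the sample}, against all candidate models at once. A minimax argument shows that this can be done without learning the truth.

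\subsection*{Links to the literature}
For a scalar average treatment effect or regression coefficient, it is known that one very sparse nuisance function can compensate for the other \cite{AIW,BWZ,BCNZ,WS}. Liu, Wang and Wang \cite{LWW} obtain asymptotic normality without knowing which one is sparse; they leave efficiency open. Calibration is used for doubly robust inference on linear functionals in \cite{vLC}.

The closest results separate approximation error from estimation error. Following \cite{GYCF}, Gu \cite{Gu} gives upper bounds for the partially linear model and the average treatment effect, with tuning that depends on the error levels. Hu and Simchi-Levi \cite{HS} prove the matching lower bound in the partially linear model. Their rate is equivalent to \eqref{eq:R} with one interacting pair and $\alpha=2$, so that case of the formula is due to these authors. Hu and Simchi-Levi ask what the rate is for general scores with more than two nuisance functions, and whether it can be attained adaptively. We answer both questions for bounded regular smooth scores, with complexity measured by entropy. None of the papers just cited treats a continuum of targets.

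Our forecasts use defensive forecasting \cite{VTS} and the minimax approach to calibration \cite{FV,LNPR,NR}. Solving the forecaster's game by a no-regret algorithm is also known \cite{FP}. Averages of scores at sequentially updated nuisance values appear in \cite{LvL}, and the vanishing pilot sample is Bickel's device \cite{Bickel}. The lower bounds use sparse mixtures as in \cite{RTLV,CG}. Hiding the perturbation inside one model and outside the other follows \cite{HS}.

\subsection*{Plan of the paper}
Section 2 gives the setting and Section 3 the estimator. Section 4 states the results for treatment effects, Section 5 the general theory, and Section 6 the lower bounds. Notation, tools and proofs are in Appendices A--E.

\section{The Setting and Target Parameters}

\subsection{Scores and nuisance functions}
We observe i.i.d.\ copies of $(W,X)$ with law $P$, where $X$ holds the controls. The conditional law $Q_x$ of $W$ given $X=x$ belongs to a known convex set $\mQ$. Let $T=T_1\times\dots\times T_d\subset[1-M,M-1]^d$ be a fixed compact box with nonempty interior. For each $u\in\mU$ we are given a measurable score $\psi_u(w,t)$, $t\in T$, and a map $\eta_u:\mQ\to T$. The nuisance function $h_u(x)=\eta_u(Q_x)$ is assumed measurable. The target is $\theta=(\theta_u)_{u\in\mU}$, where
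$$
\theta_u=\Ep_P[\psi_u(W,h_u(X))].
$$
Parameters that solve moment equations are covered in Corollary \ref{cor:func}. Write $\Psi_u(Q,t)=Q\psi_u(\cdot,t)$ and $\Phi_u(Q)=\Psi_u(Q,\eta_u(Q))$.

\begin{assumption}[Orthogonal scores]\label{as:score}
For some $\alpha\in[1,2]$ and all $u\in\mU$, $Q\in\mQ$ and $t,t'\in T$:
(i) $|\psi_u|\le C$; the map $\Psi_u(Q,\cdot)$ is twice continuously differentiable, with derivatives bounded by $C$; and $Q\{\psi_u(\cdot,t)-\psi_u(\cdot,t')\}^2\le C\|t-t'\|^\alpha$.
(ii) For a symmetric relation $\sim$ on $\{1,\dots,d\}$, which may depend on $u$,
\begin{equation}\label{eq:graph}
|\partial_j\Psi_u(Q,t)|\le C\sum_{k\sim j}|t_k-\eta_{uk}(Q)|,\qquad j=1,\dots,d.
\end{equation}
\end{assumption}

Condition \eqref{eq:graph} implies the orthogonality condition $\partial_t\Psi_u(Q,\eta_u(Q))=0$. Conversely, orthogonality and (i) imply \eqref{eq:graph} with $j\sim k$ for all $j,k$.

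\begin{definition}[Residuals and regular scores]
Component $j$ \emph{has a residual} if there is a known function $e_{uj}(w,t_j)$, bounded by $C$, with the following properties for all $Q\in\mQ$. The map $t_j\mapsto Qe_{uj}(\cdot,t_j)$ vanishes at $\eta_{uj}(Q)$ and has a continuous derivative with values in $[-C,-c]$. Also $Q\{e_{uj}(\cdot,t_j)-e_{uj}(\cdot,t_j')\}^2\le C|t_j-t_j'|$. The score is \emph{regular} if every component has a residual and $\eta_u$ maps $\mQ$ onto $T$.
\end{definition}

For a regular score the relation can be read from the Hessian $H_u(Q)=\partial_t^2\Psi_u(Q,\eta_u(Q))$.

\begin{lemma}[The Hessian relation]\label{lem:hess}
For a regular score obeying Assumption \ref{as:score}, \eqref{eq:graph} holds when $j\sim k$ means that $H_{u,jk}(Q)\ne0$ for some $Q\in\mQ$.
\end{lemma}

\begin{assumption}[Index set]\label{as:index}
(i) There are known functions $0\le\Gamma_{uu'}(w)\le C$ such that, for all $Q\in\mQ$ and $t\in T$,
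$$\|\eta_u(Q)-\eta_{u'}(Q)\|^2+Q\{\psi_u(\cdot,t)-\psi_{u'}(\cdot,t)\}^2\le Q\Gamma_{uu'}.$$
(ii) There is a semimetric $d_P$ with $\Ep_P\Gamma_{uu'}\le Cd_P(u,u')^4$ and $\mN(\epsilon,\mU,d_P)\le(C/\epsilon)^C$ for $\epsilon\le1$.
(iii) $\mU$ is totally bounded for a fixed semimetric $d_\mU$, and $d_P(u,u')\to0$ as $d_\mU(u,u')\to0$, uniformly in $u,u',P$.
\end{assumption}

\subsection{Examples}

\begin{example}[\textbf{Local treatment effects}]\label{ex:te}
Let $W$ determine a binary instrument $Z$, a binary treatment $D$, and outcomes $Y_u\in[-1,1]$. Let $\mQ$ consist of all laws with $Q(Z=1)\in[c,1-c]$. For $V$ equal to $Y_u$, $DY_u$, $(1-D)Y_u$, $D$ or $1-D$, put $g_V(z,x)=\Ep_P[V|Z=z,X=x]$ and $m_Z(z,x)=\mathrm P(Z=z|X=x)$. The reduced-form process $\rho$ of BCFH collects the means $\Ep_P[g_V(z,X)]$, $z=0,1$, and $\Ep_P[V]$. Local average, distribution and quantile effects are functionals of $\rho$. The score for $\Ep_P[g_V(z,X)]$ is
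$$
\psi=t_1+1(Z=z)(V-t_1)/t_2,\qquad\text{with}\quad\Psi(Q,t)-\Phi(Q)=(t_1-\eta_1)(1-\eta_2/t_2).
$$
Here $h=(g_V(z,\cdot),m_Z(z,\cdot))$, and the residuals are $1(Z=z)(V-t_1)$ and $1(Z=z)-t_2$. We have $\alpha=2$, and $1\sim2$ is the only interaction. The score $V$ for $\Ep_P[V]$ has no interactions.
\end{example}

\begin{example}[\textbf{Five nuisance functions}]
Under one-sided compliance let $g_z=g_{Y_u}(z,\cdot)$, $l=g_D(1,\cdot)\ge c$ and $m=m_Z(1,\cdot)$. The mean of $\omega=(g_1-g_0)/l$ is the effect on the whole population under the conditions of \cite{WTT}. It has the regular score
$$
\psi=\omega+\frac{Z\{Y_u-g_1-\omega(D-l)\}}{ml}-\frac{(1-Z)(Y_u-g_0)}{(1-m)l}.
$$
With dots for errors, the quadratic part of the bias is
$$
\frac{\dot l\,(\dot g_1-\dot g_0-\omega\dot l)}{l^2}+\frac{\dot m}{l}\Big\{\frac{\dot g_1-\omega\dot l}{m}+\frac{\dot g_0}{1-m}\Big\}.
$$
So $l$ interacts with everything, itself included, and $m$ interacts with $g_0$ and $g_1$. Two-sided compliance adds $g_D(0,\cdot)$ as a fifth function.
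\end{example}

\begin{example}[\textbf{Average conditional quantiles}]\label{ex:q}
Let $W=Y$ and $u\in(0,1)$. Let $\mQ$ consist of the laws on $[-1,1]$ whose distribution function $F$ is $C^2$, with $1/4\le F'\le1$ and $|F''|\le1$. Put
$$
\psi_u=t_1+t_2\{u-1(Y\le t_1)\},\qquad \eta_u=\big(F^{-1}(u),\,1/F'(F^{-1}(u))\big).
$$
Then $\theta_u$ is the mean of the conditional $u$-quantile, $\alpha=1$, and $\Gamma_{uu'}=C|u-u'|^2$. The interactions are $1\sim1$ and $1\sim2$. The first component has the residual $u-1(Y\le t_1)$. We use no residual and no model for the second.
\end{example}

\section{Estimation by Calibrated Forecasts}

Split the data into a pilot sample of size $N$ and $B$ further blocks of size $N$. Write $n=BN$, and take $1\le B\le\log n$. The total sample size is at most $2n$, and it is $n(1+o(1))$ if $B\to\infty$.

\subsection{First step: a grid and a list of candidates}\label{sec:first}
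Using only the pilot sample, choose a grid $\mU_n\subset\mU$ with at most $n^C$ points and a map $u\mapsto\bar u\in\mU_n$. Choose also a finite list $\mF$ of functions of $x$ with values in $[-M,M]$. Each $\varphi\in\mF$ has a code length $K(\varphi)$, with $\sum_\varphi e^{-K(\varphi)}\le1$. The list contains $0$, with $K(0)=1$.

Our default list is built from classes $\mH_1,\dots,\mH_m$, $m\le n^C$. They are suitably measurable, bounded by $M$, and obey $\sup_Q\log\mN(1/n,\mH_l,L^1(Q))\le H_l$ with $H_l\ge\log n$. From $\mH_l$ take at most $e^{H_l}$ elements that form a $2/n$-net in the $L^1$ norm of the pilot sample. Give them the code length $1+H_l+\log m$.

The \emph{sparse list} uses a dictionary $f(x)\in\mathbb R^p$. For $s\le n$, the class $\mH_s$ consists of the functions $\Lambda(f'\beta)$ with $\|\beta\|_0\le s$, truncated to $[-M,M]$. The link $\Lambda$ is linear, logistic or probit, or one minus such a link. This class is a union of at most $6p^s$ VC-subgraph classes of index $O(s)$. So $H_s\lesssim s\log(p\vee n)$ for every dictionary \cite[Section 2.6]{vdVW}.

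\subsection{Second step: forecasting the nuisance values}
For each observation we announce a law $\tQ\in\mQ$, and hence the values $t_u=\eta_u(\tQ)$. A \emph{test} is a bounded function $\zeta(w,x,\tQ)$ with a code length $K$ and two bounds $A(x,\tQ)$ and $\Omega(x,\tQ)$, such that
\begin{equation}\label{eq:test}
|\tQ\zeta(\cdot,x,\tQ)|\le A(x,\tQ),\qquad Q\zeta^2(\cdot,x,\tQ)\le\Omega(x,\tQ)\quad\text{for all }Q,\tQ\in\mQ .
\end{equation}
For $b\in(0,1]$, obtain $t^+$ and $t^-$ from $t$ by moving $t_j$ a fraction $b$ of the way to the right and left ends of $T_j$. Define $\nabla_{j,b}\psi_u(w,t)=\{\psi_u(w,t^+)-\psi_u(w,t^-)\}/(b|T_j|)$. With $q=t_{uj}-\varphi(x)$, we use three kinds of tests:
$$
\begin{array}{lllll}
\text{(T1)}&\zeta=q\,e_{uj}(w,t_{uj}),&A=0,&\Omega=C_1q^2,&K=K(\varphi);\\[2pt]
\text{(T2)}&\zeta=q\,\nabla_{j,1\wedge(b\vee|q|)}\psi_u(w,t_u),&A=C_1|q|(b+|q|),&\Omega=C_1q^2b^{\alpha-2},&K=K(\varphi);\\[2pt]
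\text{(T3)}&\zeta=\Gamma_{uu'}(w)-\tQ\Gamma_{uu'},&A=0,&\Omega=C_1,&K=0.
\end{array}
$$
Here $u,u'\in\mU_n$, $\varphi\in\mF$, $j$ ranges over the components with a residual, and $b$ ranges over the powers of two in $[1/N,1]$. All tests are bounded by a constant $1/\lambda_0$. For $C_1$ large, the mean value theorem shows that (T2) obeys
\begin{equation}\label{eq:fd}
|Q\zeta-q\,\partial_j\Psi_u(Q,t_u)|\le A\quad\text{for all }Q\in\mQ .
\end{equation}
So \eqref{eq:test} holds for all three kinds by Assumption \ref{as:score}. For each test and each $\lambda\in\{\pm\lambda_02^{-l}:0\le l\le N\}$, put
$$\Pi_{\zeta,\lambda}=\exp(\lambda\zeta-|\lambda|A-\lambda^2\Omega).$$

\begin{algorithm}[Calibrated forecasts]\label{alg}
Treat each block separately, with independent randomization. Give the pairs $(\zeta,\lambda)$ initial weights proportional to $e^{-K}$. For each observation $i$ in turn:
(1) Let $F_i(w,\tQ)$ be the weighted average of the functions $\Pi_{\zeta,\lambda}(w,X_i,\tQ)$.
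(2) Find a finitely supported distribution $\pi_i$ on $\mQ$ with
\begin{equation}\label{eq:game}
\sup_{Q\in\mQ}\ \sum_{\tQ}\pi_i(\tQ)\,QF_i(\cdot,\tQ)\le1+1/N .
\end{equation}
(3) Draw $\tQ_i$ from $\pi_i$ and set $t_{ui}=\eta_u(\tQ_i)$.
(4) Multiply each weight by $\Pi_{\zeta,\lambda}(W_i,X_i,\tQ_i)$.
\end{algorithm}

Lemma \ref{lem:game} shows that step (2) is always possible.

\subsection{Third step: averaging the scores}
Put $\psi_{ui}=\psi_u(W_i,t_{ui})$ for $u\in\mU_n$. The estimator and its bootstrap draw are
$$
\hat\theta_u=\frac1n\sum_{i=1}^n\psi_{\bar ui},\qquad \hat\theta_u^*=\hat\theta_u+\frac1n\sum_{i=1}^n\xi_i(\psi_{\bar ui}-\hat\theta_u),\qquad u\in\mU,
$$
where $\bar u=u$ on the grid. The multipliers $\xi_i$ are i.i.d., independent of everything else, with $\Ep\xi=0$, $\Ep\xi^2=1$ and $\Ep e^{|\xi|}<\infty$. The forecasts are not recomputed in the bootstrap.

\section{Theory: Local Treatment Effects}

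Fix a sequence $\delta_n\searrow0$. Consider Example \ref{ex:te}, with $P$ ranging over the set $\mP_n$ of laws that obey the next assumption. Part (i) contains the conditions that BCFH place on the outcomes and on overlap.

\begin{assumption}\label{as:te}
(i) $|Y_u|\le1$ and $c\le m_Z(1,X)\le1-c$. The class $\{Y_u\}$ is suitably measurable, with uniform $L^2$ covering entropy at most $C\log(e/\epsilon)$. The space $(\mU,d_\mU)$ is totally bounded, and $u\mapsto Y_u$ is uniformly continuous in $L^2(P)$, uniformly in $P$.
(ii) In $L^2(P)$, $m_Z(1,\cdot)$ is within $a_Z\le1$ of some $\Lambda(f'\beta)$ with $\|\beta\|_0\le s_Z$. Each $g_V(z,\cdot)$ is within $a_V\le1$ of such a function with $\|\beta\|_0\le s_V$. Here $s_Z,s_V\ge1$. With $\sigma^2=1\wedge s\log(p\vee n)/n$, every $V$ satisfies
\begin{equation}\label{eq:te}
\min\big\{\sigma_Z^2+a_Z(\sigma_V+a_V),\ \ \sigma_V^2+a_V(\sigma_Z+a_Z)\big\}\le\delta_nn^{-1/2}.
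\end{equation}
\end{assumption}

Let $\hat\rho$ be the estimator of Section 3 with the sparse list and $B=\lfloor\delta_n^{-1/2}\wedge\log n\rfloor$. Its grid is a smallest $2/n$-net of $\{Y_u\}$ in the $L^1$ norm of the pilot sample, and $\bar u$ is a nearest net point.

\begin{theorem}[\textbf{Honest Bands for the Reduced-Form Process}]\label{thm:te}
Under Assumption \ref{as:te} the following hold uniformly in $P\in\mP_n$, conditionally on any pilot sample in an event of probability $1-O(1/n)$.
(a) There are centered Gaussian processes $Z_{n,P}$, with bounded variances and asymptotically equicontinuous paths, that approximate the law of $\sqrt n(\hat\rho-\rho)$ and, in probability, the bootstrap law of $\sqrt n(\hat\rho^*-\hat\rho)$ in the metric $\dBL$ on $\ell^\infty(\mU)^{15}$.
(b) If also $\sigma_Z+a_Z+\sup_V(\sigma_V+a_V)\le\delta_n$, then $\sqrt n(\hat\rho-\rho)=(\Gn\psi^\rho_u)_{u\in\mU}+o_P(1)$, where $\psi_u^\rho$ is the efficient influence function used by BCFH.
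\end{theorem}

\begin{remark}
Assumption 4.2 of BCFH makes every $\sigma$ and $a$ of order $o(n^{-1/4})$, so it implies the conditions of both parts. Condition \eqref{eq:te} allows much more. Suppose $s_Z\log(p\vee n)=o(\sqrt n)$ and $a_Z=o(n^{-1/2})$. Then (a) holds for arbitrary outcome regressions, and (b) needs only $s_V\log(p\vee n)=o(n)$ and $a_V=o(1)$. The roles can be reversed, and they can change with $u$. There is no condition on the dictionary. Corollary \ref{cor:func} carries the result over to local quantile effects.
\end{remark}

The sparse list is exponentially long. It can be replaced by Lasso fits. Write $\ell=\log(p\vee n)$.

\begin{theorem}[\textbf{Polynomial Time}]\label{thm:lasso}
Let Assumption \ref{as:te} hold with $Y_u=1(Y\le u)$ and $\max_l|f_l|\le C$. For each nuisance function on the grid, let $\hat\beta$ be computed from the pilot sample, with the link used in Assumption \ref{as:te}(ii). Suppose that, with probability $1-o(1)$ uniformly in $P$, all these functions with $s\ell<N$ obey
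\begin{equation}\label{eq:lasso}
\|f'(\hat\beta-\beta)\|_{P,2}^2+\|\hat\beta-\beta\|_1\sqrt{\ell/N}\le Cs\ell/N .
\end{equation}
Then Theorem \ref{thm:te} holds, on a pilot event of probability $1-o(1)$, for an estimator that uses polynomially many (in $n$ and $p$) elementary operations and Euclidean projections onto a polytope of polynomial size.
\end{theorem}

These are the usual Lasso rates. Theorems 6.1 and 6.2 of BCFH give primitive conditions for them, uniformly in $u$, with the empirical prediction norm. The two squared norms differ by $O_P(\sqrt{\ell/N})\|\hat\beta-\beta\|_1^2$, which is within the bound when $s^2\ell\le N$. An arbitrary nuisance function can be assigned $s=n$ and $a=1$, and then nothing is required of its fit.

\section{General Theory: Many Nuisance Functions and Non-Smooth Scores}

In this section the grid and the list are treated as nonrandom. All bounds are uniform over the laws, grids and lists that satisfy the hypotheses with the same constants. They therefore apply conditionally on the pilot sample.

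\begin{definition}[Admissible error levels]\label{def:adm}
If component $j$ has a residual, a pair $(\sigma,a)\in(0,1]\times[0,1]$ is \emph{admissible} for $h_{uj}$ if there are $\varphi\in\mF$ and functions $\varrho_1,\varrho_2\ge0$ with
$$
|h_{uj}-\varphi|\le\varrho_1+\varrho_2,\qquad \|\varrho_1\|_{P,1}+\frac{K(\varphi)+\log n}{N}\le C\sigma^2,\qquad\|\varrho_2\|_{P,2}\le Ca .
$$
For other components only $(1,1)$ is admissible.
\end{definition}

\begin{lemma}[Entropy gives admissibility]\label{lem:net}
For the default list, with probability at least $1-1/n$, every $g\in\mH_l$, $l\le m$, and its nearest net point $\varphi$ satisfy $\|g-\varphi\|_{P,1}\lesssim H_l/N$. On this event, if component $j$ has a residual and $\|h_{uj}-g\|_{P,2}\le a\le1$ for some $g\in\mH_l$, then $(1\wedge\sqrt{H_l/N},a)$ is admissible.
\end{lemma}

Fix any admissible pairs $(\sigma_{uj},a_{uj})$ and define $R_u$ by \eqref{eq:R}, with $R_u=0$ if there are no interactions. Write $Q_i=Q_{X_i}$. The variables
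$$
\eps_{ui}=\psi_{ui}-\Psi_u(Q_i,t_{ui})+\Phi_u(Q_i)-\theta_u
$$
are bounded martingale differences, because $t_{ui}$ is chosen before $W_i$ is used.

\begin{theorem}[\textbf{Finite-Sample Linearization}]\label{thm:lin}
Under Assumptions \ref{as:score} and \ref{as:index}, with probability $1-O(1/n)$,
$$
|\hat\theta_u-\theta_u-\En\eps_{u}|\lesssim R_u\quad\text{for all }u\in\mU_n .
$$
In particular, $\Ep_P|\hat\theta_u-\theta_u|\lesssim n^{-1/2}+R_u$ for $u\in\mU_n$.
\end{theorem}

Let $Z_{n,P}$ be the centered Gaussian process with covariance $\Sigma(u,u')=\Ep_P\En[\eps_{\bar u}\eps_{\bar u'}]$.

\begin{theorem}[\textbf{Uniform Functional Central Limit Theorem and Multiplier Bootstrap}]\label{thm:clt}
Let Assumptions \ref{as:score} and \ref{as:index} hold, let $B\to\infty$, and suppose that
\begin{equation}\label{eq:cond}
\sqrt n\max_{u\in\mU_n}R_u\le\delta_n,\qquad\sup_{u\in\mU}\big\{\sqrt n|\theta_u-\theta_{\bar u}|+d_P(u,\bar u)\big\}\le\delta_n .
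\end{equation}
Then the following hold in $\ell^\infty(\mU)$, uniformly in $P$.
\begin{itemize}
\item[(a)] $\dBL(\sqrt n(\hat\theta-\theta),Z_{n,P})\to0$. Both processes are bounded in probability and asymptotically $d_\mU$-equicontinuous.
\item[(b)] The distance $\dBL$ between the bootstrap law of $\sqrt n(\hat\theta^*-\hat\theta)$ and the law of $Z_{n,P}$ tends to zero in probability.
\item[(c)] If also $\max_{u,j}\tau_{uj}\le\delta_n$, then $\sup_u|\sqrt n(\hat\theta_u-\theta_u)-\Gn\psi_{\bar u}(W,h_{\bar u}(X))|=o_P(1)$. In (a) and (b), $Z_{n,P}$ may then be replaced by the Brownian bridge $(\mathbb G_P\psi_u(W,h_u(X)))_{u\in\mU}$.
\end{itemize}
\end{theorem}

The second condition in \eqref{eq:cond} asks only for a fine grid, since $|\theta_u-\theta_{u'}|\lesssim d_P(u,u')^2$. A deterministic grid works if $d_P\lesssim d_\mU^c$ and $(\mU,d_\mU)$ has polynomial covering numbers.

\begin{corollary}[\textbf{Smooth Functionals and Moment Equations}]\label{cor:func}
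Assume the conditions of Theorem \ref{thm:clt}. The following hold uniformly in $P$.

(a) Let $\theta$ range over a compact metric space on which $\phi$ is uniformly Hadamard differentiable, tangentially to the uniformly continuous functions (BCFH, Definition B.1). Let $\hat\theta$ and $\hat\theta^*$ lie in the domain of $\phi$. Then the distance $\dBL$ between the law of $\sqrt n\{\phi(\hat\theta)-\phi(\theta)\}$ and the bootstrap law of $\sqrt n\{\phi(\hat\theta^*)-\phi(\hat\theta)\}$ tends to zero in probability. All limit points of these laws are centered Gaussian.

(b) Let the index be $(u,\vartheta,l)$ with $\vartheta\in\Theta\subset\mathbb R^k$ and $l\le k$, and let $d_\mU$ be Lipschitz in $\vartheta$. Stack the targets into $\mu_u(\vartheta)\in\mathbb R^k$. Suppose $\Theta$ contains the $c$-ball around $\vartheta_u$, and that
$$\|\mu_u(\vartheta)\|\ge c(\|\vartheta-\vartheta_u\|\wedge1),\qquad\|\mu_u(\vartheta)-J_u(\vartheta-\vartheta_u)\|\le C\|\vartheta-\vartheta_u\|^2,$$
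where $J_u$ has singular values in $[c,C]$. If $\hat\vartheta_u$ minimizes $\|\hat\mu_u\|$ up to $\delta_nn^{-1/2}$, then
$$\sup_u\|\sqrt n(\hat\vartheta_u-\vartheta_u)+J_u^{-1}\sqrt n\,\hat\mu_u(\vartheta_u)\|=o_P(1).$$
If $\sup_u\|\hat J_u-J_u\|=o_P(1)$, the bootstrap law of $-\hat J_u^{-1}\sqrt n(\hat\mu^*_u-\hat\mu_u)(\hat\vartheta_u)$ consistently estimates the law of this process.
\end{corollary}

\begin{remark}[Non-smooth scores]
In Example \ref{ex:q} the second component has $(\sigma_2,a_2)=(1,1)$, so $R\asymp\sigma_1^{5/3}+a_1$. Bands for the whole process are valid if $s\log(p\vee n)=o(n^{2/5})$ and $a_1=o(n^{-1/2})$. The conditional density may depend on $X$ in any way. Cross-fitting does not reach this case, because the product condition fails.
\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:te} covers every model allowed in Theorems 4.1 and 4.2 of BCFH. Our general theory has weaker rate conditions than their Theorem 5.1, but it does not formally contain that theorem. We assume bounded scores, conditional orthogonality throughout a convex set $\mQ$, and residuals for the modeled components. The estimator is randomized, and we claim computational efficiency only in Theorem \ref{thm:lasso}.
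\end{remark}

\section{Theory: The Conditions Cannot Be Weakened}

Fix one score and drop the index $u$. Fix links $\Lambda_j$ whose ranges contain $T_j$. Given a dictionary and a law for $X$, let $\mP(s,a)$ consist of all $P$ with $Q_X\in\mQ$ such that each $h_j$ is within $a_j$, in $L^2(P)$, of some $\Lambda_j(f'\beta)$ with $\|\beta\|_0\le s_j$. Assume $2\le s_j\le n$, $0\le a_j\le1$ and $p\ge n^{2+c}$. Put $\sigma_j^2=1\wedge s_j\log p/n$. Estimators use $n$ observations and may be randomized.

\begin{theorem}[\textbf{Minimax Rate for Every Regular Smooth Score}]\label{thm:lb}
Let the score be regular and obey Assumption \ref{as:score} with $\alpha=2$. Suppose its Hessian relation is nonempty, and define $R$ by \eqref{eq:R} with that relation. There are laws for $X$ and orthonormal dictionaries for which the following hold.
\begin{itemize}
\item[(a)] For a constant $c'>0$, all large $n$ and every estimator $\tilde\theta$,
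$$\sup_{P\in\mP(s,a)}\mathrm P\big(|\tilde\theta-\theta|\ge c'(n^{-1/2}+R)\big)\ge1/4 .$$
\item[(b)] Unless $\sqrt nR\to0$, there is no estimator for which $\sqrt n(\tilde\theta-\theta)$ is approximated in $\dBL$, uniformly over $\mP(s,a)$, by centered normal laws with bounded variances or by mixtures of such laws.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{The Exponent for Non-Smooth Scores}]\label{thm:lb2}
For each $\alpha\in[1,2)$ there is a score with $d=2$ that obeys Assumption \ref{as:score}, has the interactions $1\sim1$ and $1\sim2$, and has a residual for its first component, with the following property. If $h_1$ is restricted as in $\mP(s,a)$ with the linear link, and $h_2$ is unrestricted, then both conclusions of Theorem \ref{thm:lb} hold with
$$R=\sigma_1^{(6-\alpha)/(4-\alpha)}+a_1 .$$
For $\alpha=1$ one can take Example \ref{ex:q} with $u=1/2$.
\end{theorem}

The last expression has the order of \eqref{eq:R} at $(\sigma_2,a_2)=(1,1)$. By Lemma \ref{lem:net} and Theorem \ref{thm:lin} with $B=1$, the sparse list attains both lower bounds for every dictionary, without knowledge of $(s,a)$. Using $B$ blocks multiplies $R$ by at most $B$, and $B$ may grow arbitrarily slowly. So in these models $\sqrt nR\to0$ is necessary and sufficient for centered Gaussian inference that is valid for all dictionaries.

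\appendix

\section{Notation}
We write $Qg=\int g\,dQ$, and $\|\cdot\|_{P,q}$ for the $L^q(P)$ norm. The average over the $n$ observations is $\En$, and $\Gn=\sqrt n(\En-\Ep_P)$. The average and root mean square over one block are $\EN$ and $\|\cdot\|_N$. Covering numbers are denoted by $\mN$, and suprema of covering numbers run over finitely discrete laws. ``Suitably measurable'' means image admissible Suslin, as in BCFH. The bounded Lipschitz distance between laws is $\dBL$. Bootstrap laws are conditional on the data and the forecasts. The symbol $\lesssim$ hides factors that depend only on the constants in the assumptions; in Appendix E they may also depend on the fixed score. We put $L=\log n$ and take $n$ large.

\section{Key Tools: Forecasting, Curvature and Chaining}

\begin{lemma}[The forecaster's game]\label{lem:game}
A solution of \eqref{eq:game} exists and can be chosen measurably.
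\end{lemma}

\begin{proof}
For $|y|\le1$ we have $e^y\le1+y+y^2$. By \eqref{eq:test}, $Q\Pi_{\zeta,\lambda}(\cdot,x,Q)\le1$, and so
\begin{equation}\label{eq:diag}
QF_i(\cdot,Q)\le1\quad\text{for all }Q\in\mQ .
\end{equation}
The function $F_i(\cdot,\tQ)$ depends on $\tQ$ only through the bounded vector $(\eta_u(\tQ),\tQ\Gamma_{uu'})_{u,u'\in\mU_n}$. By mean-square continuity of scores and residuals, $QF_i(\cdot,\tQ)$ is uniformly continuous in this vector, in the normalized weights and in the values $\varphi(X_i)$. The modulus does not depend on $Q$. Hence there is a finite set $\mQ_n\subset\mQ$, independent of $X_i$ and the weights, such that each $Q\in\mQ$ has some $\tQ\in\mQ_n$ with $QF_i(\cdot,\tQ)\le1+1/(2N)$.

The vectors $(QF_i(\cdot,\tQ))_{\tQ\in\mQ_n}$, $Q\in\mQ$, form a convex set. It misses the open orthant where all coordinates exceed $1+1/(2N)$. A separating hyperplane has a nonnegative normal vector. Normalized, this vector solves \eqref{eq:game} with slack $1/(2N)$. So a rational solution exists, and we take the first in a fixed enumeration. By the continuity above, this choice is measurable.
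\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
In a given block, with probability at least $1-4/n^2$, every test satisfies
$$
|\EN[Q_i\zeta]|\lesssim\EN A+\kappa(\EN\Omega)^{1/2}+\kappa^2,\qquad\kappa^2=(K+L)/N,
$$
where $\zeta$, $A$ and $\Omega$ are evaluated at $(X_i,\tQ_i)$.
\end{lemma}

\begin{proof}
The numbers $e^{-K}$ sum to $n^{O(1)}$ over all pairs $(\zeta,\lambda)$. So the normalized initial weights $\omega_{\zeta,\lambda}$ are at least $e^{-K-O(L)}$. Let $\mathcal K_i=\sum\omega_{\zeta,\lambda}\prod_{l\le i}\Pi_{\zeta,\lambda}(W_l,X_l,\tQ_l)$. Then $\mathcal K_i=\mathcal K_{i-1}F_i(W_i,\tQ_i)$. Given the past, $X_i$ and $\tQ_i$, the law of $W_i$ is $Q_i\in\mQ$. Thus \eqref{eq:game} gives $\Ep\mathcal K_N\le e$.

Define $\mathcal K_N'$ in the same way from the factors $\exp\{\lambda(Q_i\zeta-\zeta)-\lambda^2\Omega\}$. They have conditional mean at most one, so $\Ep\mathcal K_N'\le1$. By Markov's inequality, both sums are at most $n^2$ with the stated probability. Take the logarithm of one term in each sum and add:
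$$
\lambda\EN[Q_i\zeta]\le|\lambda|\EN A+2\lambda^2\EN\Omega+O(\kappa^2).
$$
Give $\lambda$ the sign of $\EN[Q_i\zeta]$, with $|\lambda|$ within a factor two of $\lambda_0\{1\wedge\kappa(\EN\Omega)^{-1/2}\}$. Such a value is available because $\Omega\lesssim N$ and $\kappa^2\ge1/N$.
\end{proof}

\begin{lemma}[From pairs to components]\label{lem:cover}
Let $R$ be given by \eqref{eq:R} and put $S=\{j:\tau_j\le2\sqrt R\}$. If $j\sim k$, then $j\in S$ or $k\in S$. If $j\in S$ and $k\sim j$, then $r_{jk}\le5R$.
\end{lemma}

\begin{proof}
Since $\sigma_j\le1$, we have $\sigma_j(\sigma_j\wedge\tau_k)+a_j\tau_k\le r_{jk}\le\tau_j\tau_k$. For the first claim, suppose $r_{jk}\le R$ and $k\notin S$. Then $a_j\le\sqrt R/2$ and $\sigma_j\le\sqrt R$, so $j\in S$. For the second, we may assume $r_{kj}\le R$. As $\sigma_k\tau_j\le\sigma_k(\sigma_k\wedge\tau_j)+\tau_j^2$, we get $r_{jk}\le\tau_j\tau_k\le r_{kj}+\tau_j^2\le5R$.
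\end{proof}

\begin{lemma}[Curvature along mixtures]\label{lem:curv}
Let the score be regular. For $Q,Q'\in\mQ$ put $Q^y=(1-y)Q+yQ'$ and $t(y)=\eta(Q^y)$, $y\in[0,1]$. Then $t$ is $C^1$, and $\dot t_j(y)$ equals $\eta_j(Q')-\eta_j(Q)$ times a positive factor bounded away from zero and infinity. Moreover,
$$
\partial_t\Psi(Q,t(y))=yH(Q^y)\dot t(y),\qquad\frac{d^2}{dy^2}\Phi(Q^y)=-\dot t(y)'H(Q^y)\dot t(y).
$$
\end{lemma}

\begin{proof}
The root $t_j(y)$ of $Q^ye_j$ lies between $t_j(0)$ and $t_j(1)$. By the implicit function theorem, $\dot t_j=(Q'e_j-Qe_j)/|\partial Q^ye_j|$, evaluated at $t_j(y)$. At this point $Q'e_j$ and $-Qe_j$ equal $t_j(1)-t_j(y)$ and $t_j(y)-t_j(0)$, each times a factor in $[c,C]$. This proves the first claim.

Put $\Xi=\Psi(Q',\cdot)-\Psi(Q,\cdot)$. Orthogonality at $Q^y$ reads $\partial_t\Psi(Q,t(y))+y\,\partial_t\Xi(t(y))=0$. Differentiating in $y$ gives $H(Q^y)\dot t+\partial_t\Xi=0$, and the first identity follows. Orthogonality also gives $d\Phi(Q^y)/dy=\Xi(t(y))$, and the second identity follows.
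\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hess}]
Given $t$, choose $Q'$ with $\eta(Q')=t$ and apply Lemma \ref{lem:curv} at $y=1$.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Suppose a process $G$ on $\mU_n$ and an event $\mE$ satisfy, for all $u,u'$ and $x\ge1$,
\begin{equation}\label{eq:tail}
\mathrm P\big(\mE\cap\{|G_u-G_{u'}|>C'\sqrt x\,d_P(u,u')+C'xn^{-1/10}\}\big)\le2e^{-x}.
\end{equation}
Then, for $0<\gamma<1/2$,
$$\Ep\Big[1_\mE\max_{d_P(u,u')\le\gamma}|G_u-G_{u'}|\Big]\lesssim\gamma\sqrt{\log(1/\gamma)}+n^{-1/10}L^2 .$$
\end{lemma}

\begin{proof}
By a union bound, the largest of $m$ increments over distances at most $r$ has expectation on $\mE$ of order at most $r\sqrt{\log(em)}+n^{-1/10}\log(em)$. Take nets in $\mU_n$ of radius $\gamma2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. Their log-cardinalities are $\lesssim\log(2^l/\gamma)\wedge L$. Link each grid point to the finest net, and each net to the next coarser one. Points within distance $\gamma$ then end at points of the coarsest net within distance $5\gamma$. Sum the bound over these $O(L)$ families of links.
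\end{proof}

\section{Proofs for Section 5}

\subsection{Proof of Lemma \ref{lem:net}}
We use Pollard's ratio inequality \cite[Theorems 2 and 3]{Haussler}. For a suitably measurable, uniformly bounded class $\mathcal G$ of nonnegative functions and $y>0$,
$$
\mathrm P(\Ep_Pg>3\EN g+y\text{ for some }g\in\mathcal G)\le4\sup_Q\mN(c'y,\mathcal G,L^1(Q))\,e^{-c'yN},
$$
where $c'>0$ depends only on the bound. The class $\{|g-g'|:g,g'\in\mH_l\}$ has covering number at most $e^{2H_l}$ at radius $2/n$. Take $y$ to be a large multiple of $H_l/N$ and sum over $l$. This proves the first claim. For the second, take $\varrho_1=|g-\varphi|$ and $\varrho_2=|h_{uj}-g|$ if $H_l<N$. Otherwise take $\varphi=0$, $\varrho_1=|h_{uj}|$ and $\varrho_2=0$. \qed

\subsection{Proof of Theorem \ref{thm:lin}}
\textsc{Step 0.} (Preparation.) We have $\hat\theta_u-\theta_u=\En\eps_u+\En\beta_u$, where $\beta_{ui}=\Psi_u(Q_i,t_{ui})-\Phi_u(Q_i)$. We show that $|\EN\beta_u|\lesssim R_u$ in each block.

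For a fixed function $0\le g\le\bar g$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\EN g\lesssim\Ep_Pg+\bar gL/N,
\end{equation}
outside an event whose probability is any prescribed negative power of $n$. Below we use \eqref{eq:bern} for at most $2d|\mU_n|$ nonrandom functions. Let $\mE$ be the event that these bounds and Lemma \ref{lem:cal} hold in all blocks. Then $\mathrm P(\mE)=1-O(1/n)$.

Fix a block and $u$, and drop the indices $u$ and $i$. We may assume $R<1$. The set $S$ of Lemma \ref{lem:cover} then contains only components with residuals. Put $\Delta_j=t_j-h_j(X)$. If $j$ has a residual, let $\varphi_j$ come from Definition \ref{def:adm} and put $q_j=t_j-\varphi_j(X)$. The tests built from $\varphi_j$ have $\kappa\lesssim\sigma_j$.

\textsc{Step 1.} (Accuracy of the forecasts.) We claim that $\|\Delta_j\|_N\lesssim\tau_j$ for all $j$. This is trivial if $j$ has no residual. Otherwise $(h_j-\varphi_j)^2\lesssim\varrho_2^2+\varrho_1$, so \eqref{eq:bern} gives $\|h_j-\varphi_j\|_N\lesssim\tau_j$. Put $\bar e=Q_Xe_j(\cdot,t_j)$. Then $c\Delta_j^2\le-\bar e\Delta_j$ and $|\bar e|\le C|\Delta_j|$. Since $\Delta_j=q_j-(h_j-\varphi_j)$, test (T1) and the Cauchy--Schwarz inequality give
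$$
\|\Delta_j\|_N^2\lesssim\sigma_j\|q_j\|_N+\sigma_j^2+\tau_j\|\Delta_j\|_N\lesssim\tau_j\|\Delta_j\|_N+\tau_j^2 .
$$
The claim follows, and so does $\|q_j\|_N\lesssim\tau_j$.

\textsc{Step 2.} (Expansion at the forecast.) Let $t^S$ agree with $h(X)$ on $S$ and with $t$ elsewhere. If $j\notin S$, every $k\sim j$ lies in $S$. By \eqref{eq:graph}, $\partial_j\Psi(Q_X,\cdot)$ then vanishes wherever the $S$-coordinates are correct. Hence $\Psi(Q_X,t^S)=\Phi(Q_X)$. Expand around $t$ and put $\dot\Psi_j=\partial_j\Psi(Q_X,t)$:
\begin{equation}\label{eq:taylor}
\beta=\Psi(Q_X,t)-\Psi(Q_X,t^S)=\sum_{j\in S}\dot\Psi_j\Delta_j+O\Big(\sum_{j\in S}\Delta_j^2\Big).
\end{equation}
By Step 1 the last term has block average $O(R)$, and also
\begin{equation}\label{eq:beta2}
\|\beta\|_N^2\lesssim R .
\end{equation}
Fix $j\in S$. If $j$ interacts with nothing, $\dot\Psi_j=0$. Otherwise let $k\sim j$ have the largest $\tau_k$. By \eqref{eq:graph} and Step 1, $\|\dot\Psi_j\|_N\lesssim\tau_k$. We bound the two parts of $\dot\Psi_j\Delta_j=\dot\Psi_jq_j-\dot\Psi_j(h_j-\varphi_j)$ in turn.

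\textsc{Step 3.} (The tested part.) Put $b_j=\sigma_j^{2/(4-\alpha)}$, so that $\sigma_jb_j^{\alpha/2-1}=b_j$. Use test (T2) with $b\in[b_j/2,b_j]$; this is available since $b_j\ge\sigma_j\gtrsim N^{-1/2}$. By \eqref{eq:fd} and Lemma \ref{lem:cal},
$$
|\EN[\dot\Psi_jq_j]|\lesssim b\tau_j+\tau_j^2+\sigma_jb^{\alpha/2-1}\tau_j+\sigma_j^2\lesssim b_j\tau_j+\tau_j^2 .
$$
The Cauchy--Schwarz inequality gives the alternative bound $\tau_j\tau_k$. Therefore
$$|\EN[\dot\Psi_jq_j]|\lesssim\tau_j(b_j\wedge\tau_k)+\tau_j^2\le r_{jk}+\tau_j^2 .$$

\textsc{Step 4.} (The approximation error.) Put $g=|h_j-\varphi_j|$ and $\mu=(a_j+1/N)/\tau_k$. As $|\dot\Psi_j|\le C$,
$$
|\dot\Psi_j|\,g\le\mu\dot\Psi_j^2+\min(g^2/\mu,\,Cg).
$$
The minimum is a bounded nonrandom function, and it is at most $4\varrho_2^2/\mu+2C\varrho_1$. By \eqref{eq:bern},
$$
\EN[|\dot\Psi_j|\,g]\lesssim\mu\tau_k^2+a_j^2/\mu+\sigma_j^2\lesssim a_j\tau_k+\sigma_j^2\le r_{jk}+\tau_j^2 .
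$$
By Lemma \ref{lem:cover}, $r_{jk}+\tau_j^2\le9R$. So \eqref{eq:taylor} gives $|\EN\beta|\lesssim R$. The risk bound follows because $\hat\theta_u$ is bounded and $\Ep(\En\eps_u)^2\lesssim1/n$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
It suffices to argue along an arbitrary sequence of laws, grids and lists. Put $G_u=\sqrt n\,\En\eps_u$. By Theorem \ref{thm:lin} and \eqref{eq:cond}, $\sup_u|\sqrt n(\hat\theta_u-\theta_u)-G_{\bar u}|=o_P(1)$.

\textsc{Step 1.} (Increments.) Fix $u,u'\in\mU_n$ and write $\Gamma=\Gamma_{uu'}$. By Assumptions \ref{as:score} and \ref{as:index},
\begin{equation}\label{eq:incr}
Q_i\{\psi_u(\cdot,t_{ui})-\psi_{u'}(\cdot,t_{u'i})\}^2\lesssim(\tQ_i\Gamma)^{1/2}+Q_i\Gamma,\qquad\{\Phi_u(Q_i)-\Phi_{u'}(Q_i)\}^2\lesssim Q_i\Gamma .
\end{equation}
Test (T3) and Hoeffding's inequality bound both $\EN[\tQ_i\Gamma]$ and $\EN[Q_i\Gamma]$ by $\Ep_P\Gamma+O(\sqrt{L/N})$. By Azuma's inequality, $\EN(\psi_{ui}-\psi_{u'i})^2$ is within $O(\sqrt{L/N})$ of the block average of the first quantity in \eqref{eq:incr}. Add these events, for all pairs and blocks, to $\mE$; its probability is still $1-O(1/n)$. As $(L/N)^{1/8}\lesssim n^{-1/10}$, Jensen's inequality gives, on $\mE$,
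\begin{equation}\label{eq:mod}
\|\psi_u-\psi_{u'}\|_N+\|\eps_u-\eps_{u'}\|_N\lesssim d_P(u,u')+n^{-1/10}.
\end{equation}

\textsc{Step 2.} (Equicontinuity.) For martingale differences $y_i$ with $|\lambda y_i|\le1/2$, we have $\Ep\exp(\lambda\sum y_i-\lambda^2\sum y_i^2)\le1$, because $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Take $y_i=\eps_{ui}-\eps_{u'i}$, use \eqref{eq:mod} and optimize over $\lambda$. This proves \eqref{eq:tail} for $G$. Taking expectations of squares in \eqref{eq:mod} proves \eqref{eq:tail} for the Gaussian process $Z_{n,P}$. For data in $\mE$, Bernstein's inequality in the multipliers proves it for the bootstrap process.

Lemma \ref{lem:chain} therefore applies to all three processes. Together with $d_P(u,\bar u)\le\delta_n$ and Assumption \ref{as:index}, it gives equicontinuity and boundedness. It also reduces (a) and (b) to the restrictions of the processes to a $\gamma$-net of $\mU_n$, with $\gamma$ fixed. Such a net has a bounded number of points.

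\textsc{Step 3.} (Finite-dimensional laws.) Pass to a subsequence along which the size of the net is constant and $\Sigma$ converges on it. The $B$ blocks, with their forecasts, are i.i.d. Hence $\En[\eps_u\eps_{u'}]$ has mean $\Sigma(u,u')$ and variance $O(1/B)$. A normalized sum of bounded martingale differences is asymptotically normal when its quadratic variation converges in probability to a constant \cite{McLeish}. This proves (a).

Next, $\psi_{ui}-\hat\theta_u=\eps_{ui}+\beta_{ui}-(\hat\theta_u-\theta_u)$. By \eqref{eq:beta2} the bootstrap covariance is $\Sigma+o_P(1)$. Lyapunov's theorem, applied conditionally, proves (b).

\textsc{Step 4.} (Consistent forecasts.) Put $G^0_u=\Gn\psi_u(W,h_u(X))$. Then $G_u-G_u^0$ is the normalized sum of the conditionally centered variables $\psi_u(W_i,t_{ui})-\psi_u(W_i,h_u(X_i))$. By Step 1 of the previous proof, its variance is
$$\lesssim\Ep\,\En\|t_u-h_u\|^\alpha\lesssim\delta_n+1/n .$$
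The bound \eqref{eq:incr} with $\tQ_i=Q_i$ shows that the increments of $G^0$ have standard deviation $\lesssim d_P$ on all of $\mU$. So $G^0$ obeys \eqref{eq:tail} by Bernstein's inequality, and the Brownian bridge is $d_P$-equicontinuous by Dudley's bound. Reduction to a finite net proves (c). \qed

\subsection{Proof of Corollary \ref{cor:func}}
(a) Take any sequence $P_n$. By Theorem \ref{thm:clt} and Prohorov's theorem, each subsequence has a further subsequence along which $\theta_{P_n}\to\theta'$ and $Z_{n,P_n}$ converges weakly to a centered Gaussian process $Z'$ with uniformly continuous paths. The estimator process and its bootstrap version then both converge to $Z'$. In this situation Theorems B.3 and B.4 of BCFH state that both transformed processes converge to $\phi'_{\theta'}(Z')$.

(b) Since $\sup\|\hat\mu-\mu\|=O_P(n^{-1/2})$, the lower bound on $\|\mu_u\|$ gives $\sup_u\|\hat\vartheta_u-\vartheta_u\|=O_P(n^{-1/2})$. On neighborhoods of that order, equicontinuity gives, uniformly,
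$$\hat\mu_u(\vartheta)=\hat\mu_u(\vartheta_u)+J_u(\vartheta-\vartheta_u)+o_P(n^{-1/2}).$$
This is $o_P(n^{-1/2})$ at $\vartheta_u-J_u^{-1}\hat\mu_u(\vartheta_u)$, hence also at $\hat\vartheta_u$. The expansion follows. Equicontinuity of the bootstrap process lets us replace $(\hat J_u,\hat\vartheta_u)$ by $(J_u,\vartheta_u)$. Both processes are then images of those in Theorem \ref{thm:clt} under the same Lipschitz map. \qed

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:te}}
The index set consists of 15 copies of $\mU$. Within a copy, take $\Gamma_{uu'}=C|Y_u-Y_{u'}|$ and $d_P(u,u')=\|Y_u-Y_{u'}\|_{P,1}^{1/4}$. Across copies take $\Gamma=C$ and add one to the distances. Then Assumption \ref{as:index} holds, and overlap gives $\|\rho_u-\rho_{u'}\|\lesssim\|Y_u-Y_{u'}\|_{P,1}$. The proof of Lemma \ref{lem:net}, applied to $\{Y_u\}$, gives $\sup_u\|Y_u-Y_{\bar u}\|_{P,1}\lesssim L/N\le L^2/n$. This is the second condition in \eqref{eq:cond}.

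By Lemma \ref{lem:net} the pairs $(1\wedge\sqrt B\sigma,a)$ are admissible. For $\alpha=2$ we have $r_{jk}\le\sigma_j^2+a_j\tau_k$, so \eqref{eq:te} gives $\sqrt nR_u\le B\delta_n\le\delta_n^{1/2}$. Theorem \ref{thm:clt} proves (a). It also proves (b) with $\psi^\rho_{\bar u}$ in place of $\psi_u^\rho$.

The class $\{\psi_u^\rho\}$ is bounded and has uniform entropy $O(\log(e/\epsilon))$ (BCFH, proof of Theorem 4.1, Step 2). Moreover $\sup_u\|\psi^\rho_u-\psi^\rho_{\bar u}\|_{P,2}\to0$. For such a class, the expected supremum of $\Gn$ over differences of norm at most $\gamma$ is $\lesssim\gamma\sqrt{\log(1/\gamma)}+n^{-1/2}\log(1/\gamma)$ (BCFH, Lemma C.1). So $\bar u$ may be replaced by $u$. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}
Let $\mF$ consist of $0$ and the fits $\Lambda(f'\hat\beta)$, truncated to $[-M,M]$, with code lengths $O(L)$. For each $(u,j)$, its fit $\hat\beta$ and each $l\le p$, add the test
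$$
\zeta=\Lambda'(f(x)'\hat\beta)f_l(x)\,\partial_j\psi_u(w,t_u),\qquad A=0,\quad\Omega=C_1,\quad K=\log p .
$$
It obeys \eqref{eq:test} by orthogonality, so Lemma \ref{lem:cal} still holds.

We check the proof of Theorem \ref{thm:lin} for the pairs $(1\wedge\sqrt{s\ell/N},a)$. If $s\ell\ge N$, the pair is admissible with $\varphi=0$. Otherwise let $\varphi_j$ be the truncated fit. Then $\|h_j-\varphi_j\|_{P,2}\lesssim\tau_j$ by \eqref{eq:lasso}, so Steps 1--3 are unchanged.

For Step 4 put $\upsilon=f'(\beta-\hat\beta)$. The new tests give
$$|\EN[\dot\Psi_j\Lambda'(f'\hat\beta)\upsilon]|\lesssim\|\beta-\hat\beta\|_1\sqrt{\ell/N}\lesssim\sigma_j^2 .$$
The links are 1-Lipschitz with bounded second derivatives. As $|h_j|\le M-1$, truncation changes the fit by at most $(|\Lambda(f'\hat\beta)-h_j|-1)_+\le|h_j-\Lambda(f'\beta)|+\upsilon^2$. Hence
$$
g:=|h_j-\varphi_j-\Lambda'(f'\hat\beta)\upsilon|\lesssim\upsilon^2+|h_j-\Lambda(f'\beta)| .
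$$
Run Step 4 with this $g$, using the two terms on the right as $\varrho_1$ and $\varrho_2$. Now $g\lesssim1+\|\beta-\hat\beta\|_1$, so the last term in \eqref{eq:bern} is still $O(\sigma_j^2)$. The rest of the statistical argument is unchanged.

The grid has at most $N+1$ thresholds, so there are polynomially many tests. They depend on $W$ only through $Z$, $D$ and the grid cell of $Y$. This leaves $m=O(N)$ possibilities, and $\mQ$ may be identified with a polytope in the simplex of $\mathbb R^m$. Run projected online gradient ascent on this polytope, using the payoff vector $F_i(\cdot,Q^{(r)})\in[0,e]^m$ at the iterate $Q^{(r)}$. After $J$ steps the average regret is $O(\sqrt{m/J})$ \cite{Zinkevich}. By \eqref{eq:diag},
$$\frac1J\sum_{r\le J}QF_i(\cdot,Q^{(r)})\le1+O(\sqrt{m/J})\quad\text{for all }Q\in\mQ .$$
With $J$ of order $mN^2$, the uniform distribution on the iterates solves \eqref{eq:game}. \qed

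\section{Proofs for Section 6}

\subsection{A mixture experiment}
For $Q^+,Q^-\in\mQ$ let $Q^\circ$ be their midpoint. Write $dQ^\pm/dQ^\circ=1\pm g$, and put
$$\nu^2=Q^\circ g^2,\qquad \Upsilon=\big|\tfrac12\Phi(Q^+)+\tfrac12\Phi(Q^-)-\Phi(Q^\circ)\big| .$$
Fix $s\le n$. Let $X=(I,\omega_1,\omega_2,\dots)$, with $I$ uniform on $\{1,\dots,s\}$ and independent uniform signs $\omega_l$. The dictionary consists of $1$ and the functions $\sqrt s\,1(I=i)\omega_l$ for $i\le s$ and $l\le J_0=\lfloor(p-1)/s\rfloor$. Fill it up to size $p$ with signs $\omega_l$, $l>J_0$. It is orthonormal.

Under $P_0$, let $W$ have law $Q^\circ$ independently of $X$. For $v\in\{1,\dots,J\}^s$, let $P_v$ have conditional law $Q^+$ or $Q^-$ according to the sign $\omega_{v_I}$. All the $P_v$ share one value of $\theta$, at distance $\Upsilon$ from its value under $P_0$.

Under $P_v$, each $h_j$ takes the two values $\eta_j(Q^\pm)$. So it lies within $|\eta_j(Q^+)-\eta_j(Q^-)|$ of a constant in $T_j$, and such constants are $1$-sparse. If $J=J_0$, then $h_j=\Lambda_j(c_0+c_1\omega_{v_I})$ is also exactly $(s+1)$-sparse.

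Let $\bar P$ be the average of the product laws $P_v^n$. For independent uniform $v,v'$,
\begin{equation}\label{eq:chi}
1+\chi^2(\bar P,P_0^n)=\Ep\Big(1+\frac{\nu^2}s\#\{i:v_i=v_i'\}\Big)^n\le\exp\Big(\frac sJe^{n\nu^2/s}\Big).
\end{equation}
So the total variation distance tends to zero in each of two cases:
\begin{itemize}
\item[(I)] $J$ is chosen large enough, with no restriction on $\nu$;
\item[(II)] $J=J_0$, and $\nu^2$ is at most a small multiple of $s\log p/n$. Here $s/J_0\lesssim p^{-c/(2+c)}$.
\end{itemize}

Suppose one of these cases holds and all the laws lie in the model. Le Cam's argument then shows that every estimator errs by at least $\Upsilon/2$, with probability at least $1/2-o(1)$, under one of them.

If moreover $\sqrt n\Upsilon\ge c'>0$ along a subsequence, no estimator has the property in Theorem \ref{thm:lb}(b). For such an estimator, the mean of $\tanh\{\sqrt n(\tilde\theta-\theta(P_0))\}$ would tend to zero under $P_0$. Under every $P_v$ it would stay bounded away from zero, with a common sign. This contradicts convergence in total variation.

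For each theorem it therefore remains to find $Q^\pm$ with $\Upsilon\gtrsim R$, and to prove the bound $n^{-1/2}$.

\subsection{Proof of Theorem \ref{thm:lb}}
\textsc{Step 1.} (Two conditional laws.) Let $j\sim k$, and let $\epsilon_j,\epsilon_k\ge0$ be below a small constant. We find $Q^\pm$ with
$$\nu\lesssim\epsilon_j\vee\epsilon_k,\qquad\Upsilon\gtrsim\epsilon_j\epsilon_k,$$
such that $|\eta_l(Q^+)-\eta_l(Q^-)|$ is at most $\epsilon_l$ for $l\in\{j,k\}$ and is zero otherwise. Assume $\epsilon_j\le\epsilon_k$. If $k\sim k$, the claim for the pair $(k,k)$ implies the claim for $(j,k)$. So we may assume that either $j=k$ or $H_{kk}\equiv0$.

Choose $Q^*$ with $H_{jk}(Q^*)\ne0$. For $l\in\{j,k\}$ choose $Q_l$ such that $\eta(Q_l)$ differs from $\eta(Q^*)$ exactly in coordinate $l$. Consider the mixtures $Q(y)=Q^*+\sum_{l\in\{j,k\}}y_l(Q_l-Q^*)$. The other coordinates of $\eta$ are constant on them. The map from $y$ to the coordinates $\{j,k\}$ of $\eta(Q(y))$ is $C^1$. By Lemma \ref{lem:curv}, its Jacobian at $0$ is diagonal and nonsingular.

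Fix $y^-$ in the interior of the simplex, so close to $0$ that the Jacobian is nonsingular and $H_{jk}\ne0$ there. Put $Q^-=Q(y^-)$. By the inverse function theorem there is $y^+$ with $\|y^+-y^-\|\lesssim\epsilon_k$ such that $Q^+=Q(y^+)$ raises $\eta_k$ by $\epsilon_k$ and, if $j\ne k$, raises $\eta_j$ by $\gamma\epsilon_j$. Here $\gamma$ is a small constant. Since $y^-$ is interior, $|g|\lesssim\epsilon_k$.

Apply Lemma \ref{lem:curv} to the segment from $Q^-$ to $Q^+$. If $j=k$, the second derivative of $\Phi$ is $-H_{kk}\dot t_k^2$. Otherwise it is $-2H_{jk}\dot t_j\dot t_k-H_{jj}\dot t_j^2$; the first term has order $\gamma\epsilon_j\epsilon_k$ and the second is $O(\gamma^2\epsilon_j^2)$. For small $\gamma$, in both cases, the second derivative has constant sign and size $\gtrsim\epsilon_j\epsilon_k$. Hence $\Upsilon\gtrsim\epsilon_j\epsilon_k$.

\textsc{Step 2.} (Three choices of amplitudes.) Take a pair $j\sim k$ that attains $R$, with $s_j\le s_k$. Use $r_{jk}$ if $a_j\le\sigma_k$, and $r_{kj}$ otherwise. This gives
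$$
R\le2a_ja_k+\sigma_j^2+(a_j\wedge\sigma_k)\sigma_k .
$$
Let $c'$ be small. The three terms are matched by the following choices:
$$
\begin{array}{lll}
(\epsilon_j,\epsilon_k)=c'(a_j,a_k),&s=1,&\text{case (I)};\\[2pt]
(\epsilon_j,\epsilon_k)=c'(\sigma_j,\sigma_j),&s=s_j-1,&\text{case (II)};\\[2pt]
(\epsilon_j,\epsilon_k)=c'(a_j\wedge\sigma_k,\sigma_k),&s=s_k-1,&\text{case (II)}.
\end{array}
$$
The third is needed only if $j\ne k$. In the first, both functions are close enough to constants. In the second, both are exactly sparse. In the third, $h_k$ is exactly sparse and $h_j$ is within $a_j$ of a constant. So all the laws lie in $\mP(s,a)$, and one choice has $\Upsilon\gtrsim R$.

\textsc{Step 3.} (The parametric term.) Take a fixed segment from Step 1 with $\Upsilon>0$. On it $\Phi$ is not constant, so its derivative is nonzero at an interior point. Take two laws of the segment near that point, at distance $c'n^{-1/2}$, with $W$ independent of $X$. Their $n$-fold products have total variation distance at most $1/2$, and their targets differ by $\gtrsim n^{-1/2}$. \qed

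\subsection{Proof of Theorem \ref{thm:lb2}}
We use scores $\psi=t_1+t_2e(w,t_1)$, where $\eta_1(Q)$ is the root of $Qe$ and $-1/\eta_2(Q)$ is the slope of $Qe$ there. Then $\Phi=\eta_1$. For $b=2^{-l}$, $l\ge1$, and $\epsilon$ at most a small multiple of $b$, we construct $Q^\pm$ with
\begin{equation}\label{eq:rough}
\eta_1(Q^\circ)=0,\qquad|\eta_1(Q^\pm)|\asymp\epsilon,\qquad\Upsilon\gtrsim\epsilon b,\qquad\nu^2\lesssim\epsilon^2+b^{4-\alpha}.
\end{equation}
This suffices. Case (I) with $b=1/2$ and $\epsilon=c'a_1$ gives $\Upsilon\gtrsim a_1$. Case (II) with $s=s_1-1$, $\epsilon=c'\sigma_1$ and $b\asymp\epsilon^{2/(4-\alpha)}$ gives $\Upsilon\gtrsim\sigma_1^{(6-\alpha)/(4-\alpha)}$. Testing $Q^\circ$ against $Q^+$, with $\epsilon=c'n^{-1/2}$ and the same rule for $b$, gives the term $n^{-1/2}$.

\emph{The median.} Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For a small constant $\gamma$, let $Q^\pm$ have distribution functions
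$$
F^\pm(y)=\tfrac12(1+y)\pm G(y),\qquad G(y)=\epsilon\chi(y)+\tfrac12\gamma by\,\chi(y/b).
$$
Then $|G'|+|G''|\lesssim\epsilon+\gamma$, so $Q^\pm\in\mQ$. Also $\nu^2=2\int(G')^2\lesssim\epsilon^2+b^3$. The medians are $\mp2\epsilon/(1\pm\gamma b)$, and their average is $2\epsilon\gamma b/(1-\gamma^2b^2)$. This is \eqref{eq:rough} with $\alpha=1$.

\emph{General $\alpha<2$.} Let $W=(W_l)_{l\ge0}$ be a sequence of signs, let $T=[-1,1]\times[2/3,2]$, and put
$$
e(W,t)=W_0-t+\sum_{l\ge1}2^{-l\alpha/2}W_l\sin(2^lt),\qquad\mQ=\Big\{Q:|QW_0|+\sum_{l\ge1}2^{l(2-\alpha/2)}|QW_l|\le\tfrac12\Big\}.
$$
The function $e$ is bounded and H\"older of order $\alpha/2$ in $t$. For $Q\in\mQ$, the map $Qe$ is $C^2$, with slope in $[-3/2,-1/2]$, second derivative bounded by $1/2$, and a root in $[-1,1]$. So Assumption \ref{as:score} holds with the stated interactions, and $e$ is a residual.

Let $Q^\circ$ be uniform and take $g=\epsilon W_0+\frac14b^{2-\alpha/2}W_l$. Then $Q^\pm\in\mQ$, $\nu^2=\epsilon^2+b^{4-\alpha}/16$, and
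$$Q^\pm e(\cdot,t)=\pm\epsilon-t\pm\tfrac14b^2\sin(t/b).$$
The roots satisfy $t^-<0<t^+$ and $\epsilon/2\le|t^\pm|\le2\epsilon\le b$. Adding the two root equations gives
$$t^++t^-=\tfrac14b^2\{\sin(t^+/b)+\sin(|t^-|/b)\}\gtrsim\epsilon b .$$
This is \eqref{eq:rough}. \qed

\end{document}
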